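\documentclass[a4paper,11pt,fleqn,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Ideal GMRES on non-convex sets]{Ideal GMRES on non-convex sets:\\ a sharp criterion for chord-arc domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E\not\ni0$ be a continuum with connected complement and asymptotic convergence factor $\gamma$, and let $A$ be a Hilbert space operator with $\|(z-A)^{-1}\|\le1/\dist(z,E)$ outside $E$. For convex sets, and for convex sets with a circular cutout, Faber polynomials show that ideal GMRES converges like $O(\gamma^n)$. We introduce a geometric quantity $B(E)\in[0,\infty]$ and prove the bound $Ce^{B(E)}\gamma^n$ with no regularity assumption on $E$. If $E$ is bounded by a chord-arc curve, we prove that the worst case is asymptotically at least $ce^{cB(E)}\gamma^n$. For such sets the rate $O(\gamma^n)$ therefore holds for all $A$ if and only if $B(E)<\infty$. It fails for some domains with $C^1$ boundary arbitrarily close to a circle.
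\end{abstract}

\maketitle

\noindent{\bf Classification AMS:} 47A12, 47A25, 65F10, 30C62

\section{Introduction and statement of the main results}

Let $A$ be a square matrix or a bounded operator on a Hilbert space. In $n$ steps, GMRES reduces the residual of a system $Ax=b$ at least by the factor
\[
\delta_n(A)=\min\{\|p(A)\|\,;\ p\in\PP_n,\ p(0)=1\},
\]
where $\PP_n$ denotes the polynomials of degree at most $n$. This is the ideal GMRES problem of \cite{GT}. We study how $\delta_n(A)$ depends on the shape of a set in which $A$ is localized.

Throughout, $E\subset\C\setminus\{0\}$ is compact, connected, not a point, and $\Omega=\overline\C\setminus E$ is connected. Let $\Phi$ map $\Omega$ conformally onto $|w|>1$ with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. We put $\Psi=\Phi^{-1}$ and $\gamma=1/|\Phi(0)|$. The Faber polynomial $F_n$ is the polynomial part of $\Phi^n$. We write $\K(E)$ for the class of operators with spectrum in $E$ and Kreiss constant one, that is,
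\begin{equation}\label{kreiss}
\|(z-A)^{-1}\|\le\frac1{\dist(z,E)},\qquad z\in\C\setminus E .
\end{equation}
For convex $E$, this says exactly that $E$ contains the numerical range $W(A)$. In general it allows $W(A)$ to contain the origin. The worst case is
\[
\delta_n^*(E)=\sup\{\delta_n(A)\,;\ A\in\K(E)\text{ a matrix of any size}\}.
\]
Diagonal matrices and the Bernstein--Walsh inequality give $\delta^*_n(E)\ge\gamma^n$. Our question is for which sets this lower bound has the right order.

For convex $E$ it does, because $\|F_n(A)\|\le2$, see \cite{B}. In this case $E$ is now known to be a $2$-spectral set \cite{Jin,LS}. Beckermann and Crouzeix \cite{BC} bounded $F_n(A)$ when disks are cut out of a convex set, which again gives $\delta_n^*(E)=O(\gamma^n)$. Their sets, and other sets with exterior tangent disks, were later shown to be $K$-spectral \cite{DEY,CG,GW,CG2,PT}. These results rest on lower bounds for the double layer potential which the tangent disks provide, and which \eqref{kreiss} no longer provides near a re-entrant corner or on a general $C^1$ curve. For general $E$, the estimate of Toh and Trefethen \cite{TT} gives $\delta_n^*(E)=O(n\gamma^n)$.

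We show that the answer depends on how far the inverted sets
\[
E_z=\{1/(z-\lambda)\,;\ \lambda\in E\},\qquad z\in\C\setminus E,
\]
are from being disks. Let $\tau(z)$ be the radius of the smallest closed disk containing $E_z$, and let $\kappa(z)=|\Phi'(z)|/(|\Phi(z)|^2-1)$ be the logarithmic capacity of $E_z$. Then $\kappa\le\tau\le2\kappa$. The metric $2\kappa|dz|$ is the hyperbolic metric of $\Omega$, and $2\tau|dz|$ is the metric of Thurston and of Kulkarni and Pinkall \cite{KP}. With $G$ the Green function of $\Omega$ with pole at $0$, and $dS$ the area measure, we define
\[
B(E)=\frac2\pi\int_\Omega G\,(\tau^2-\kappa^2)\,dS,\qquad
B_n(E)=\frac2\pi\int_{\{G>1/n\}}G\,(\tau^2-\kappa^2)\,dS .
\]

\begin{theorem}\label{upper}
There is a constant $C$, depending only on $\gamma$, such that
\[
\delta_n(A)\le C\,e^{B_n(E)}\,\gamma^n\qquad\text{for all }A\in\K(E)\text{ and }n\ge1.
\]
\end{theorem}

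A rectifiable Jordan curve is chord-arc with constant $M$ if the shorter arc between any two of its points is at most $M$ times as long as their distance. This includes $C^1$ curves, polygons, and the boundaries of simply connected bounded Lipschitz domains. Our main result is that Theorem~\ref{upper} has a converse for these curves.

\begin{theorem}\label{main}
Let $E$ be bounded by a chord-arc curve with constant $M$. There are $c,C>0$, depending only on $\gamma$ and $M$, such that
\[
c\,e^{cB(E)}\le\liminf_{n\to\infty}\frac{\delta_n^*(E)}{\gamma^n}\le\sup_n\frac{\delta_n^*(E)}{\gamma^n}\le C\,e^{B(E)}.
\]
In particular, $\delta_n^*(E)=O(\gamma^n)$ if and only if $B(E)<\infty$. If $B(E)=\infty$, there are an operator $A\in\K(E)$ and a vector $b$ such that
\[
\gamma^{-n}\min\{\|p(A)b\|\,;\ p\in\PP_n,\ p(0)=1\}\to\infty .
\]
\end{theorem}

In \S2 we derive Theorem~\ref{upper} from a differential inequality for the resolvent. In \S3 we relate $B(E)$ to a measure on the disks in $\Omega$ that touch $E$ twice. We use this measure in \S4 to construct the operators needed for Theorem~\ref{main}. In \S5 we show that the loss on a chord-arc domain is at most $\exp(C\sqrt{\log n})$, and we give a $C^1$ domain with $B(E)=\infty$.

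\section{Proof of the upper bound}

By scaling we assume from now on that $E$ has capacity one. We write $a\lesssim b$ for $a\le Cb$, and $a\approx b$ for a two-sided estimate. Constants depend only on $\gamma$ and, from \S3 on, on $M$. The classical distortion theorems give $\diam E\le4$, $\dist(0,E)\approx|\Phi'(0)|\approx1$, and $\dist(z,E)\ge(|\Phi(z)|-1)^2/|\Phi(z)|$. Also $G\approx|\Phi|-1$ on $\{|\Phi|<\gamma^{-1/2}\}$.

Letting $z\to\infty$ in \eqref{kreiss} shows that $W(A)$ lies in the convex hull of $E$. Hence $\|A-\lambda\|\le8$ for $\lambda\in E$.

Let $\Omega_n=\{G>1/n\}$, and let $\omega_n$ be its harmonic measure at $0$. For $n\ge n_0(\gamma)$, the domain $\Omega_n$ contains $\infty$ and a disk about $0$ of radius $\approx1$, and $|\Phi|-1\approx1/n$ on $\partial\Omega_n$. The next lemma comes from estimating the curvature, in the sense of \cite{CD}, of the curve $z\mapsto(z-A)^{-1}x$.

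\begin{lemma}\label{mean}
If $A\in\K(E)$, $\|x\|=1$ and $n\ge n_0(\gamma)$, then
\[
\int\log\|(z-A)^{-1}x\|^2\,d\omega_n(z)\le\log n+B_n(E)+C .
\]
\end{lemma}

\begin{proof}
Put $R=(z-A)^{-1}$ and $y(z)=Rx$. Since $y'=-Ry$,
\[
\Delta\log\|y\|^2=4\min_{c\in\C}\frac{\|(R-c)y\|^2}{\|y\|^2}\le4\min_{c\in\C}\|R-c\|^2 .
\]
Let $c$ be the center of the smallest disk containing $E_z$, and let $t>\max(\tau(z),|c|)$. The function $\lambda\mapsto t^2|z-\lambda|^2-|1-c(z-\lambda)|^2$ is positive on $E$. It is therefore a positive multiple of $|\lambda-z_0|^2-q$, for some $z_0\in\C$ and some real $q\le\dist(z_0,E)^2$. For every vector $f$, the number $t^2\|(z-A)f\|^2-\|f-c(z-A)f\|^2$ is the same multiple of $\|(A-z_0)f\|^2-q\|f\|^2\ge0$. Thus $\|R-c\|\le\max(\tau,|c|)$.

If $|c|>\tau$, inversion shows that $E$ lies in a disk of radius $\tau/(|c|^2-\tau^2)$, and this radius is at least one. So $\|R-c\|^2\le\tau^2+\tau$ in both cases. We also have $\|R-(z-\lambda)^{-1}\|\le8\dist(z,E)^{-2}$ for $\lambda\in E$.

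The function $U=\|y\|^2/\kappa$ is smooth and positive on $\Omega$, including at $\infty$. Since $\Delta\log\kappa=4\kappa^2$, we get
\[
\Delta\log U\le4(\tau^2-\kappa^2)+V,\qquad V=\min\{4\tau,\,256\dist(z,E)^{-4}\}.
\]
We claim that $\int GV\,dS\lesssim1$. This is clear for the part $|\Phi|\ge\gamma^{-1/2}$. In the other part we use $V\le8\kappa$ and substitute $z=\Psi(w)$. This gives a multiple of $\int|\Psi'|\,dS$ over $1<|w|<\gamma^{-1/2}$, which is bounded because $\int|\Psi'|^2dS$ is the area of the image.

Since $U(0)\lesssim1$, Green's formula yields $\int\log U\,d\omega_n\le B_n(E)+C$. Finally, $\log|\Phi'|$ is harmonic on $\Omega$, so $\int\log\kappa\,d\omega_n\le\log n+C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Since $\delta_n(A)\le1$, we may assume that $n$ is large, and also that $\delta_n(A)>0$. The span of $A,\dots,A^n$ is weak$^*$ closed. By duality there is an operator $Z$ of trace norm one with $\operatorname{tr}(A^kZ)=0$ for $1\le k\le n$ and $\delta:=\operatorname{tr}Z\ge\delta_n(A)/2$. We factor $Z$ into two Hilbert--Schmidt operators and replace $A$ by $A\otimes I\in\K(E)$. This gives unit vectors $x,x_*$ with
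\[
\langle p(A)x,x_*\rangle=\delta\,p(0),\qquad p\in\PP_n .
\]
As in \cite{Go}, we work with the square of the resolvent. Put $y=(z-A)^{-1}x$, $y_*=(\bar z-A^*)^{-1}x_*$, and
\[
H(z)=z^2\langle y,y_*\rangle-\delta=z^2\langle(z-A)^{-2}x,x_*\rangle-\delta .
\]
This function is holomorphic in $\Omega$ and vanishes to order at least $n+1$ at $\infty$. Moreover $H(0)=-\delta$ and $H'(0)=0$.

On $\partial\Omega_n$ we have $1\lesssim\|y\|,\|y_*\|\lesssim n^2$, and hence $|H\Phi^{n+1}|\lesssim\|y\|\,\|y_*\|$. Let $h$ be holomorphic in $\Omega_n$ with $\Re h=\log(\|y\|\,\|y_*\|)$ on the boundary. Then $|h'(0)|\lesssim\log n$. Lemma~\ref{mean}, applied to $A$ and to $A^*$ with the conjugate set, gives $e^{\Re h(0)}\lesssim ne^{B_n(E)}$.

By the maximum principle, $|H\Phi^{n+1}e^{-h}|\lesssim1$ in $\Omega_n$. Cauchy's estimate for the derivative at $0$ reads
\[
\delta\,\gamma^{-n-1}e^{-\Re h(0)}\,\Big|(n+1)\frac{\Phi'(0)}{\Phi(0)}-h'(0)\Big|\lesssim1 .
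\]
The last factor on the left is $\gtrsim n$ for large $n$, and the theorem follows.
\end{proof}

\section{A bending measure}

From now on $\partial E$ is chord-arc, and $\omega$ is the harmonic measure of $\Omega$ at $0$. Fix a point $\lambda_0\in E$ with $\dist(\lambda_0,\partial E)\gtrsim1$. We use three classical facts, see \cite{Ah}, \cite[Ch.~VII]{GM} and \cite[Ch.~5 and 7]{Po}.

\begin{itemize}
\item[(Q1)] If a M\"obius image of $\partial E$ passes through $\infty$, its bounded arc between two points has diameter $\lesssim$ their distance.
\item[(Q2)] The map $\Phi$, and each Riemann map from the unit disk onto the interior of $E$ with $0\mapsto\lambda_0$, extend to quasiconformal homeomorphisms of $\C$ with dilatation $\lesssim1$. Such maps and their inverses satisfy $|f(a)-f(b)|\lesssim\max(t^\alpha,t^{1/\alpha})|f(a)-f(c)|$, where $t=|a-b|/|a-c|$ and $\alpha=\alpha(M)>0$.
\item[(Q3)] (Lavrentiev) The measure $\omega$ and the interior harmonic measure $\nu$ at $\lambda_0$ are $A_\infty$-equivalent to arc length. In particular $\int\log^+(d\omega/d\nu)\,d\omega\lesssim1$.
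\end{itemize}

The measure $\beta$ constructed below is a version of Thurston's bending measure on the boundary of the hyperbolic convex hull of $E$, see \cite{EM}. Its link with the centers of maximal disks is also known, see for instance \cite{Fei}. We give a direct construction and prove the estimates that we need.

For an open disk $D$ of the Riemann sphere, let $P_D$ be the real function of the form $a_0+\Re(a_1\zeta)-k|\zeta|^2$ that is positive exactly on $D$ and has $|\nabla P_D|=2$ on $\partial D$. For a bounded disk with center $c$ and radius $r$, it is $(r^2-|\zeta-c|^2)/r$. One checks that
\begin{equation}\label{PD}
|\nabla P_D|^2-P_D\,\Delta P_D=4,\qquad P_{TD}\circ T=|T'|\,P_D
\end{equation}
for every M\"obius map $T$, and that
\[
\rho(z):=1/\tau(z)=\max_{D\subset\Omega}P_D(z).
\]
The points of $E\cap\partial D$ are called the contact points of $D$.

The function $\rho$ is locally $C^{1,1}$. This is due to \cite{KP}, and we recall the reason. An extremal disk at $z$ has $k\le\tau(z)$ by \eqref{PD}, so the Hessian of $\rho$ is locally bounded below. The smallest circle around $E_z$ contains either two antipodal points of $E_z$, or three points of $E_z$ forming an acute triangle. In the first case there are contact points $\sigma,\sigma'$ with
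\begin{equation}\label{leaf}
\tau(\zeta)\ge\frac{|\sigma-\sigma'|}{2|\zeta-\sigma||\zeta-\sigma'|},
\end{equation}
with equality at $\zeta=z$. In the second case $\tau=1/P_D$ near $z$. Hence $\log\tau$ is subharmonic. This means $\Delta\rho\le|\nabla\rho|^2/\rho$, so the Hessian is also locally bounded above.

By \eqref{PD}, an extremal disk at $z$ is determined by $\rho(z)$ and $\nabla\rho(z)$. It is therefore unique. We call it $D_z$, and $P_z:=P_{D_z}$ is locally Lipschitz in $z$.

Let $\Lambda$ be the set of points where $z\mapsto P_z$ has a nonzero differential, and let $z\in\Lambda$. If $\zeta$ is $z$ or a contact point of $D_z$, then $z'\mapsto P_{z'}(\zeta)$ is maximal at $z'=z$. So $dP_z$ vanishes at all these points $\zeta$, which thus lie on one circle. It follows that $D_z$ has exactly two contact points $\sigma,\sigma'$, and that
\[
dP_z=L_z\otimes b(z),
\]
where $b(z)$ is a real covector and $L_z=P_{D}$ for a disk $D$ whose boundary passes through $\sigma,z,\sigma'$. We set $b=0$ off $\Lambda$.

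The point $z\in\Lambda$ lies on the hyperbolic geodesic $e$ of $D_z$ from $\sigma$ to $\sigma'$. We call $e$ a \emph{leaf}. Along $e$ the extremal disk is constant, and \eqref{leaf} is an equality. We write $D_e,\sigma_e,\sigma_e'$ for these data, and
\[
d_e=|\sigma_e-\sigma'_e|,\qquad\omega_e=|\Phi(\sigma_e)-\Phi(\sigma'_e)|,\qquad
\mathcal G(e)=\int_eG_1\,\tau\,|d\zeta|,
\]
where $G_1=\min(G,1)$. Let $\beta$ be the measure on the set of leaves given by
\[
\int q\,d\beta=\int_\Lambda q(e_z)\,\frac{G_1(z)}{\mathcal G(e_z)}\,\tau(z)\,|b(z)|\,dS(z),
\]
where $e_z$ is the leaf through $z$. By \eqref{PD}, both $\tau|d\zeta|$ and $\tau|b|\,dS$ are M\"obius invariant.

\begin{lemma}\label{mass}
We have $B(E)\lesssim1+\int\omega_e\,d\beta(e)$.
\end{lemma}

\begin{proof}
Differentiating $\nabla\rho(z)=(\nabla P_z)(z)$ gives $\Delta\rho\le\Delta P_z+2|b|$ almost everywhere. By \eqref{PD} and the subharmonicity of $\log\tau$,
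\[
4(\tau^2-\kappa^2)-\Delta\log(\tau/\kappa)=4\tau^2-\Delta\log\tau\le\min(4\tau^2,\,2\tau|b|).
\]
The function $\log(\tau/\kappa)$ takes values in $[0,\log2]$. It is M\"obius invariant, and hence $C^{1,1}$ at $\infty$ too. We integrate against $(G-1/n)_+$, use Green's formula, and let $n\to\infty$. Since $\int(G-G_1)\tau^2dS\le4\int(G-1)_+\kappa^2dS\lesssim1$, we obtain
\[
B(E)\lesssim1+\int G_1\tau|b|\,dS=1+\int\mathcal G\,d\beta .
\]
It remains to prove $\mathcal G(e)\lesssim\omega_e$. Parametrize $e$ by $s=\log|(\zeta-\sigma_e)/(\zeta-\sigma_e')|$, so that $2\tau|d\zeta|=|ds|$. For $|s|\ge1$, the point $\zeta$ is within $2e^{-|s|}d_e$ of an endpoint, and (Q2) gives $G_1(\zeta)\lesssim|\Phi(\zeta)|-1\lesssim e^{-\alpha|s|}\omega_e$.

Now let $|s|\le1$. If $d_e>1$, then $G_1\le1\lesssim\omega_e$. If $d_e\le1$, then $\diam e\le2d_e$, because $e$ is orthogonal to $\partial D_e$, and this circle has radius at least one when $\infty\in D_e$. So (Q2) gives $G_1\lesssim\omega_e$ again.
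\end{proof}

The next lemma is the main geometric step. Roughly, it says that the leaves lying between a disk in $\Omega$ and a boundary point contribute additively to the distance from that point to the disk. We put
\[
m_e(\lambda)=\min\{d_e,\,|\lambda-\sigma_e|,\,|\lambda-\sigma_e'|\}.
\]

\begin{lemma}\label{add}
Let $z_0\in\C\setminus E$ and $r_0=\dist(z_0,E)$. For $\beta$-almost every $e$ one can choose, measurably, one of the two arcs $S_e$ of $\partial E\setminus\{\sigma_e,\sigma_e'\}$ such that
\begin{align}
&\dist(\lambda,\{\sigma_e,\sigma_e'\})\lesssim|\lambda-z_0|,&&\lambda\in S_e,\label{near}\\
&\int_{\{e\,;\ \lambda\in S_e\}}m_e(\lambda)\,d\beta(e)\lesssim\frac{|\lambda-z_0|^2-r_0^2}{|\lambda-z_0|},&&\lambda\in\partial E.\label{sum}
\end{align}
Moreover, for all $\sigma\in\partial E$ and $d>0$,
\begin{equation}\label{local}
\beta\{e\,;\ d\le d_e\le2d,\ |\sigma_e-\sigma|\le d\}\lesssim1 .
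\end{equation}
\end{lemma}

\begin{proof}
Let $D_0$ be the disk $|\zeta-z_0|<r_0$, and let $z^*$ be one of its contact points. Disks containing $D_0$ and tangent to it at $z^*$ are nested. So $D_0\subset D_e$ for at most one leaf, and we discard this null set. For any other leaf, $D_0\setminus\overline{D_e}$ is nonempty and connected. It lies in one of the two components of $\Omega\setminus\overline{D_e}$. Let $V_e$ be the other component. It is bounded by an arc $J_e$ of $\partial D_e$ and an open arc $S_e$ of $\partial E$. Since $z^*\notin S_e$, the shorter arc from $\lambda\in S_e$ to $z^*$ contains $\sigma_e$ or $\sigma_e'$. This proves \eqref{near}.

Fix $\lambda\in\partial E$, put $L=|\lambda-z_0|$, and consider only leaves with $\lambda\in S_e$. We apply the map $\zeta\mapsto1/(\zeta-\lambda)$ and keep the names of all sets. Now $D_e$ is a bounded disk, with center $c$ and radius $r$, say. Its contact points are at distance
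\[
\chi=\frac{d_e}{|\lambda-\sigma_e||\lambda-\sigma_e'|}\le2r ,
\]
where $d_e,\sigma_e,\sigma'_e$ have their original values. The set $Z_e=\Omega\setminus V_e$ is enclosed by $J_e$ and the bounded arc of $\partial\Omega$ between the contact points. By (Q1), $\diam Z_e\lesssim\diam J_e\le2r$. Since $Z_e$ contains $D_e$ and $D_0$,
\begin{equation}\label{size}
\diam J_e\gtrsim r,\qquad r\gtrsim\tilde r_0:=\frac{r_0}{L^2-r_0^2},
\end{equation}
where $\tilde r_0$ is the new radius of $D_0$. If $L=r_0$, then $D_0$ is unbounded and there are no such leaves.

\emph{The sets $Z_e$ are nested.} Let $e\ne e'$ have disks $D,D'$. Both have two contact points, so neither contains the other. Let $U$ be the component of $\Omega\setminus\overline D$ that misses $D'$, and $U'$ the component of $\Omega\setminus\overline{D'}$ that misses $D$. The set $U$ is connected, misses $\overline{D'}$, and borders on $D$ at a point of $\Omega\setminus\overline{D'}$. So $U$ lies in the component of $\Omega\setminus\overline{D'}$ other than $U'$, and symmetrically for $U'$.

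If $U\ne V_e$ and $U'\ne V_{e'}$, then $D_0\setminus\overline D\subset U\subset V_{e'}$, which is impossible. We may thus suppose $U'=V_{e'}$. Then $V_{e'}$ and $D'\setminus\overline D$ lie in the same component of $\Omega\setminus\overline D$. This component is unbounded, so it is $V_e$. Consequently
\[
Z_e\subset Z_{e'},\qquad D'\setminus\overline D\subset Z_{e'}\setminus Z_e,\qquad J_{e'}\cap D=\emptyset .
\]

\emph{The length of the set of centers.} On $\partial D'$, the function $|\zeta-c|^2-r^2$ has the form $\text{const}+2r'|c-c'|\cos(\theta-\theta_0)$. It is nonnegative on $J_{e'}$, whose angular length is $\gtrsim1$ by \eqref{size}. It is therefore $\gtrsim r'|c-c'|$ on a subarc of angular length $\gtrsim1$. Its gradient is $\lesssim r'$ on $D'$, because $c\in Z_{e'}$. Hence
\[
\operatorname{area}Z_{e'}-\operatorname{area}Z_e\ge\operatorname{area}(D'\setminus\overline D)\gtrsim r'|c-c'| .
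\]
Among the leaves with $R\le r<2R$, the center is thus a function of $\operatorname{area}Z_e\in[0,CR^2]$ with Lipschitz constant $\lesssim1/R$. These centers form a rectifiable set of length $\lesssim R$.

\emph{Proof of \eqref{sum}.} We differentiate $P=(r^2-|\zeta-c|^2)/r$ with respect to $z$ in some direction. Let $\mathbf n,\mathbf n'$ be the unit vectors from $c$ to the contact points. Since $\dot P$ vanishes at these points, $\dot r=-\mathbf n\cdot\dot c=-\mathbf n'\cdot\dot c$. So $\dot c$ is orthogonal to the chord. At the first contact point,
\[
|\nabla\dot P|=\frac2r\,|\dot c-(\mathbf n\cdot\dot c)\mathbf n|=\frac{\chi\,|\dot c|}{r^2}.
\]
This shows that $|b|=\chi\,|dc|/(2r^2)$. The points of $\Lambda$ with a given center lie on one leaf. The coarea formula \cite[3.2.22]{Fed} and the definition of $\mathcal G$ now give, for $q\ge0$,
\[
\int_{\{\lambda\in S_e\}}q\,d\beta\le\int q\,\frac{\chi}{2r^2}\,d\mathcal H^1(c),
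\]
where $\mathcal H^1$ is length on the set of centers.

Let $a\le a'$ be the original distances from $\lambda$ to $\sigma_e$ and $\sigma'_e$. Since $d_e\le2a'$, we have $1/\chi\ge a/2$. By \eqref{near}, $L^2\chi\gtrsim ad_e/a'\ge ad_e/(a+d_e)$. Thus $m_e(\lambda)\lesssim\min(1/\chi,L^2\chi)$. Summing over dyadic $R\gtrsim\tilde r_0$, we find
\[
\int_{\{\lambda\in S_e\}}m_e(\lambda)\,d\beta\lesssim\sum_R\min(1/R,\,L^2R)\lesssim\min(1/\tilde r_0,\,L)\lesssim\frac{L^2-r_0^2}{L}.
\]

\emph{Proof of \eqref{local}.} Choose $z_0$ with $|z_0-\sigma|\le d$, and integrate \eqref{sum} with respect to arc length over $|\lambda-\sigma|\le2d$. The right side gives $\lesssim d^2$. For each leaf in \eqref{local}, we have $m_e\ge d/4$ on a part of $S_e$ of length at least $d/4$ in this range.
\end{proof}

\section{Proof of the lower bound}

We perturb the operator of multiplication by the variable on the Hardy space of $E$, adding one rank-one term for each leaf. The functionals in this term can be evaluated on either of the two arcs cut out by the leaf. This allows us to use Lemma~\ref{add} for every disk.

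Let $\psi$ map the upper half-plane $\C_+$ conformally onto the interior of $E$, with $\psi(i)=\lambda_0$. We identify $\partial E$ with $\overline\R=\R\cup\{\infty\}$ through $\psi$, so that $d\nu=dx/(\pi(1+x^2))$. Our Hilbert space is
\[
\mathcal H=(v+i)H^2(\C_+)\subset L^2(\nu),
\]
where $v$ denotes the variable, and $A_0$ is multiplication by $\psi$.

Consider a leaf with $\sigma_e=\psi(x_e-t_e)$ and $\sigma'_e=\psi(x_e+t_e)$, where $t_e>0$ and $x_e\pm t_e\in[-1,1]$. We use the local variable $\zeta=(v-x_e)/t_e$ and put $\psi_e(\zeta)=(\psi(v)-\sigma_e)/d_e$. Let $\Gamma$ be the upper unit semicircle from $-1$ to $1$. By (Q2), there is an integer $p=p(M)\ge1$ such that
\begin{align}
&|\psi_e(\zeta)|\lesssim(1+|\zeta|)^p,\quad m_e(\psi(v))\gtrsim d_e\min(1,|\zeta^2-1|)^p,&&\zeta\in\R,\label{E1}\\
&\dist(\psi(v),\partial E)\gtrsim d_e(\Im\zeta)^p,&&\zeta\in\Gamma,\label{E2}\\
&\omega_e\lesssim\omega([x_e-Rt_e,x_e+Rt_e])\lesssim R^p\omega_e,&&R\ge1.\label{E3}
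\end{align}
Let $N=p+2$. For integers $j,k\ge14N$ we define
\[
g_j(\zeta)=\frac{(\zeta^2-1)^{5N}}{(\zeta+i)^j},\qquad h_k=g_k^{(N)},\qquad
u_k(\zeta)=\frac1{2\pi i}\int_{-1}^1\frac{\overline{h_k(\xi)}}{\xi-\zeta}\,d\xi\quad(\zeta\in\C_+).
\]
Integrating by parts and moving the path to the lower semicircle $\Gamma^*$ gives
\begin{equation}\label{uk}
u_k(\zeta)=\frac{N!}{2\pi i}\int_{\Gamma^*}\frac{(\xi^2-1)^{5N}}{(\xi-i)^k}\,\frac{d\xi}{(\xi-\zeta)^{N+1}} .
\end{equation}
Hence $u_k$ and $u_k'$ are continuous and $O((1+|\zeta|)^{-N-1})$ in the closed half-plane. The first-order effect of the leaf $e$ on the convergence will be
\[
I_e^{jk}=\int_\R(x+i)\,u_k(\zeta)\int_\Gamma\frac{g_j(a)\,da}{\psi_e(\zeta)-\psi_e(a)}\,d\omega(x),\qquad\zeta=\frac{x-x_e}{t_e}.
\]

\begin{lemma}\label{nondeg}
There is an integer $j_0=j_0(\gamma,M)$ with the following property. If $t_e\le1/j_0$, then $|I_e^{jk}|\ge\omega_e/j_0$ for some $j,k\in[14N,j_0]$.
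\end{lemma}

\begin{proof}
Otherwise there is a sequence of sets, maps and leaves, with the same $\gamma$ and $M$, along which $t_e\to0$ and $I_e^{jk}/\omega_e\to0$ for all $j,k$. The maps $\psi_e$ extend to uniformly quasiconformal maps of the sphere, with $\psi_e(-1)=0$, $|\psi_e(1)|=1$, and poles tending to $\infty$. A subsequence converges locally uniformly to a quasiconformal homeomorphism $\psi_\infty$ of $\C$, conformal in $\C_+$.

By \eqref{E3}, we may also assume that the measures $(x+i)\,d\omega/\omega_e$, written in the variable $\zeta$, converge vaguely to a measure $\mu$. It satisfies $|\mu|([-R,R])\lesssim R^{p+1}$ and $\Im\mu([-1,1])>0$. By \eqref{E2}, \eqref{E3} and \eqref{uk}, we can pass to the limit and obtain
\[
\int_\Gamma\int_{\Gamma^*}\frac{(a^2-1)^{5N}(\xi^2-1)^{5N}}{(a+i)^j(\xi-i)^k}\,\Theta(a,\xi)\,d\xi\,da=0,\qquad j,k\ge14N,
\]
where
\[
\Theta(a,\xi)=\int\frac{d\mu(\zeta)}{(\xi-\zeta)^{N+1}(\psi_\infty(\zeta)-\psi_\infty(a))} .
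\]
Polynomials in $1/(a+i)$ are dense in $C(\Gamma)$, and polynomials in $1/(\xi-i)$ are dense in $C(\Gamma^*)$. So $\Theta$ vanishes on the product of the open arcs. By analyticity it vanishes whenever $\Im a>0>\Im\xi$.

Let $\mu'=(\zeta+i)^{-N-1}\mu$, a finite measure. Differentiating in $\xi$ at $-i$ gives
\[
\int\frac{f\,d\mu'}{\psi_\infty-\psi_\infty(a)}=0,\qquad a\in\C_+,
\]
for all polynomials $f$ in $1/(\zeta+i)$. By density this holds for all $f$ holomorphic in $\C_+$ and continuous on $\C_+\cup\overline\R$. We take $f=1$, and then $f=(\psi_\infty-\psi_\infty(a))/(\psi_\infty-y)$ with $y$ outside the closure of $\psi_\infty(\C_+)$. It follows that the Cauchy transform of the image of $\mu'$ under $\psi_\infty$ vanishes off $\psi_\infty(\R)$, a set of area zero. Thus $\mu'=0$, a contradiction.
\end{proof}

Fix a finite number $B'\le B(E)$. We can choose three maps $\psi$ as above whose arcs $\psi((-1,1))$ cover $\partial E$, by rotating the disk through multiples of $2\pi/3$. By (Q2), every leaf with $d_e$ below a fixed constant has the form considered above for one of these maps, with $t_e\le1/j_0$. The other leaves have total mass $\lesssim1$ by \eqref{local}.

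Lemmas~\ref{mass} and~\ref{nondeg} therefore give one map $\psi$, one pair $j,k\le j_0$, a number $t_0>0$, and a set $\mathcal L$ of leaves with $t_e\ge t_0$, such that
\begin{equation}\label{gain}
\int_{\mathcal L}|I_e^{jk}|\,d\beta(e)\ge cB'-C .
\end{equation}
By \eqref{local} and (Q2), the leaves of $\mathcal L$ for which $a_e:=x_e+it_e$ lies in a given hyperbolic unit ball of $\C_+$ have mass $\lesssim1$. In particular $\beta(\mathcal L)<\infty$. The constants in the sign $\lesssim$ will not depend on $t_0$.

Choose $\theta_e$ of modulus one with $\theta_eI_e^{jk}=|I_e^{jk}|$, and set
\[
\ell_e(f)=\int_{-1}^1f(x_e+t_e\zeta)\,g_j(\zeta)\,d\zeta,\qquad u_e(v)=(v+i)\,u_k\Big(\frac{v-x_e}{t_e}\Big),
\]
\[
Xf=\int_{\mathcal L}\theta_e\,d_e\,\ell_e(f)\,u_e\,d\beta(e),\qquad A_s=A_0+sX,\quad s\in\C .
\]

\begin{lemma}\label{class}
There is $\varepsilon=\varepsilon(\gamma,M)>0$ such that $A_s\in\K(E)$ for $|s|\le\varepsilon$.
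\end{lemma}

\begin{proof}
Fix $z\in\C\setminus E$, put $r=\dist(z,E)$, and take the arcs $S_e$ of Lemma~\ref{add} for $z_0=z$. The function $u_k$ is the projection of $1_{[-1,1]}\overline{h_k}$ onto $H^2(\C_+)$. Hence, with $x=x_e+t_e\zeta$,
\[
\langle f,u_e\rangle=\frac{t_e}\pi\int_{-1}^1\frac{f(x)}{x+i}\,h_k(\zeta)\,d\zeta,\qquad f\in\mathcal H .
\]
This integrand and that of $\ell_e(f)$ belong to $H^1(\C_+)$, so their integrals over $\R$ vanish. Up to sign, both integrals may therefore be taken over $x\in S_e$, whichever arc this is.

Let $w(\zeta)=|\zeta^2-1|^N(1+|\zeta|)^{-3N}\le1$ and $n_e=|\sigma_e-z|+d_e$. On $\R$ we have $|g_j|+|h_k|\lesssim w^4$ and $w\lesssim1/(1+x^2)$. By \eqref{E1},
\[
|\psi-z|\,w\lesssim n_e,\qquad d_e\,w\lesssim m_e(\psi).
\]
Since $n_e\le|\psi-z|+\dist(\psi,\{\sigma_e,\sigma_e'\})+2d_e$, estimate \eqref{near} also gives $n_ew\lesssim|\psi-z|$ on $S_e$. With the Cauchy--Schwarz inequality,
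\begin{align*}
d_e\,|\ell_e(f)|\,|\langle(\psi-z)f,u_e\rangle|
&\lesssim d_et_en_e\Big(\int_{S_e}|f|\,w^3\,d\zeta\Big)^2
\lesssim d_en_e\int_{S_e}|f|^2w^3\,dx\\
&\lesssim\int_{S_e}|f|^2\,|\psi-z|\,m_e(\psi)\,d\nu .
\end{align*}
We integrate over $e$ and apply \eqref{sum}. This yields
\[
|\langle Xf,(A_0-z)f\rangle|\le C\big(\|(A_0-z)f\|^2-r^2\|f\|^2\big).
\]
For $2C|s|\le1$ it follows that $\|(A_s-z)f\|\ge r\|f\|$. The resolvent set of $A_s$ is then open, closed and nonempty in the connected set $\C\setminus E$, so it contains all of it.
\end{proof}

We analyze $A_s$ with a stationary wave operator, in the manner of Friedrichs \cite{Fr}. For $z\in\partial E$ put
\[
K_zf=\int_{\mathcal L}\theta_e\Big(d_e\int_\Gamma\frac{f(x_e+t_ea)\,g_j(a)}{z-\psi(x_e+t_ea)}\,da\Big)u_e\,d\beta(e).
\]
By Cauchy's theorem $K_z(z-A_0)=X$, so that
\begin{equation}\label{factor}
(I-sK_z)(z-A_0)=z-A_s .
\end{equation}
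By \eqref{E2} and the zeros of $g_j$ at $\pm1$, the functionals in parentheses are uniformly bounded on $\mathcal H$ and norm continuous in $z$. Thus $K_z$ is compact. It depends continuously on $z$, both as an operator on $\mathcal H$ and as an operator into $C(\overline\R)$. Functions in its range have a bounded derivative and are $O(|v|^{-N})$ at infinity. The bounds in this paragraph may depend on $t_0$.

\begin{lemma}\label{zero}
After decreasing $\varepsilon=\varepsilon(\gamma,M)$, the following holds for all $z\in\partial E$ and $|s|\le\varepsilon$. The operator $I-sK_z$ is invertible, and $(I-sK_z)^{-1}1$ has no zero on $\overline\R$.
\end{lemma}

\begin{proof}
Suppose that $F=c_0+sK_zF$, with $c_0\in\{0,1\}$ and $F\not\equiv0$. Let $\varrho$ be the hyperbolic distance in $\C_+$, and put
\[
F^\#(v)=\sup_{v'\in\C_+}|F(v')|\,e^{-\varrho(v,v')/2}<\infty .
\]
By \eqref{E2}, the parenthesis in the definition of $K_zF$ is $\lesssim F^\#(a_e)$. With $y=\Im v$, we have
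\[
F^\#(a_e)\le e^{\varrho(a_e,v)/2}F^\#(v)\le\frac{|v-\bar a_e|}{\sqrt{y\,t_e}}\,F^\#(v),\qquad
|u_e'(v)|\lesssim\frac{t_e^{N-1}}{|v-\bar a_e|^N}.
\]
Since hyperbolic unit balls carry mass $\lesssim1$, and $N\ge3$,
\[
y\,|F'(v)|\lesssim\varepsilon F^\#(v)\int_0^\infty\!\!\int_\R\frac{y^{1/2}\,t^{N-3/2}}{|v-x+it|^{N-1}}\,\frac{dx\,dt}{t^2}\lesssim\varepsilon F^\#(v).
\]
Integration along the geodesic from $v$ to $v'$ gives
\[
|F(v')|\le|F(v)|+C\varepsilon\,e^{\varrho(v,v')/2}F^\#(v).
\]
If $C\varepsilon\le1/2$, then $F^\#\le2|F|$. So $|F(v)|$ is at least a positive multiple of $e^{-\varrho(v,i)/2}$.

In particular, $y^{1/2}|F(iy)|$ is bounded below as $y\to\infty$. This excludes $c_0=0$, and the Fredholm alternative shows that $I-sK_z$ is invertible. For $c_0=1$ and each real $x$, the quantity $y^{-1/2}|F(x+iy)|$ is bounded below as $y\to0$. Since $F$ is Lipschitz, $F(x)\ne0$. Finally, $F(\infty)=1$.
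\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Theorem~\ref{upper}. For $|s|\le\varepsilon$ and $x\in\overline\R$, define
\[
(Y_sf)(x)=s\big(K_{\psi(x)}(I-sK_{\psi(x)})^{-1}f\big)(x),\qquad W_sf=f+Y_sf .
\]
The functional $f\mapsto(Y_sf)(x)$ is norm continuous in $x$, so $Y_s:\mathcal H\to C(\overline\R)$ is compact. If $f$ is continuous on $\overline\R$, then so is $A_sf$, and $(W_sf)(x)=((I-sK_{\psi(x)})^{-1}f)(x)$. By \eqref{factor}, $(I-sK_z)^{-1}(z-A_s)f=(z-\psi)f$. Evaluating at $x$ with $z=\psi(x)$ gives $W_sA_sf=\psi\,W_sf$. Hence, for every polynomial $q$,
\begin{equation}\label{inter}
W_s\,q(A_s)1=(q\circ\psi)\,\varphi_s,\qquad\varphi_s:=W_s1 .
\end{equation}

\emph{Choice of $s$.} The function $\varphi_s(x)$ is jointly continuous and holomorphic in $s$. It has no zero by Lemma~\ref{zero}, and $\varphi_0=1$. Thus $s\mapsto\int\log\varphi_s\,d\omega$ is holomorphic for $|s|<\varepsilon$ and vanishes at $0$. Its derivative at $0$ is
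\[
\int(K_{\psi(x)}1)(x)\,d\omega(x)=\int_{\mathcal L}|I_e^{jk}|\,d\beta(e).
\]
By Carath\'eodory's inequality, its real part is at least $\varepsilon/2$ times this number at some point of $|s|=\varepsilon$. We fix such an $s$ and drop the index. Then $A\in\K(E)$ by Lemma~\ref{class}, and \eqref{gain} gives
\[
\int\log|\varphi|\,d\omega\ge cB'-C .
\]

\emph{The residuals.} We follow the classical argument of Szeg\H o, see \cite{W}. Let $O$ be the bounded outer function in $\Omega$ with $|O|=|\varphi|\min(1,d\nu/d\omega)$ on $\partial E$. By (Q3), $\log|O(0)|\ge cB'-C$. Consider the functionals
\[
T_nf=\int(Wf)\,\frac O\varphi\,\Phi^{-n}\,d\omega,\qquad f\in\mathcal H .
\]
In $Wf=f+Yf$, the first term contributes at most $\int|f|\,d\nu\le\|f\|$. The contribution of the second tends to zero in norm, by the Riemann--Lebesgue lemma and the compactness of $Y$. So $\limsup\|T_n\|\le1$.

Let $q\in\PP_n$ with $q(0)=1$. The function $q\,O\,\Phi^{-n}$ is bounded and holomorphic in $\Omega$, so \eqref{inter} gives
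\begin{equation}\label{test}
|T_n(q(A)1)|=\gamma^n|O(0)| .
\end{equation}
Therefore $\liminf_n\gamma^{-n}\min_q\|q(A)1\|\ge|O(0)|$. If $B(E)=\infty$, we choose such operators $A^{(m)}$ with $|O(0)|\ge4^m$. Then $\bigoplus A^{(m)}$ and $b=\bigoplus2^{-m}1$ prove the last assertion of the theorem.

\emph{Reduction to matrices.} Let $\mathcal H_0$ be the closure of the set of all vectors $q(A)1$. By Runge's theorem, it is invariant under $(z-A)^{-1}$ for $z\notin E$. By \eqref{inter}, the map $Qf=Wf/\varphi$ is bounded from $\mathcal H_0$ into $\mathcal H$, and $QA=A_0Q$.

Choose distinct points $v_1,v_2,\dots\in\C_+$ tending to $i$. Let $\mathcal N_m$ consist of those $f\in\mathcal H_0$ for which $Qf$ vanishes at $v_1,\dots,v_m$. This subspace is invariant under $A$ and the resolvents above. So $A$ induces a matrix $\tilde A_m\in\K(E)$ on $\mathcal H_0/\mathcal N_m$, and
\[
\|q(\tilde A_m)\|\ge\dist(q(A)1,\mathcal N_m).
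\]
For $m>n$ the right side is a norm on $\PP_n$. It increases to $\dist(q(A)1,\bigcap\mathcal N_m)$, uniformly on compact subsets of $\PP_n$. Since $T_n$ vanishes on $\bigcap\mathcal N_m=\ker Q$, it follows from \eqref{test} that $\delta_n^*(E)\ge\gamma^n|O(0)|/\|T_n\|$. We let $n\to\infty$, and then $B'\to B(E)$.
\end{proof}

\begin{remark}{\rm
The construction uses the interior of $E$, and (Q3) compares the harmonic measures on the two sides of $\partial E$. We make no claim about the necessity of $B(E)<\infty$ for arcs or for general quasidisks. Nor have we determined the best constant $c$ in the exponent.
}\end{remark}

\section{An application to GMRES on rough domains}

Let $r_n$ be the $n$th GMRES residual for a system with $A\in\K(E)$. Since $\|r_n\|\le\delta_n(A)\|r_0\|$, each estimate of $B_n(E)$ gives a convergence bound. We use the flatness numbers of Jones \cite{J}. For $\sigma\in\partial E$, let $\eta(\sigma,t)$ be the least $\eta$ such that $\partial E\cap\{|\lambda-\sigma|\le t\}$ lies within distance $\eta t$ of a line through $\sigma$.

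\begin{corollary}\label{cor}
Let $E$ be bounded by a chord-arc curve.

{\bf(a)} For $A\in\K(E)$ and $n\ge2$, we have $\delta_n(A)\le\gamma^n\exp(C\sqrt{\log n})$, with $C=C(\gamma,M)$.

{\bf(b)} The first of the following conditions is sufficient for $\delta_n^*(E)=O(\gamma^n)$, and the second is necessary:
\[
\int_{\partial E}\int_0^1\eta(\sigma,t)\,\frac{dt}t\,d\omega(\sigma)<\infty,\qquad
\int_{1<|w|<2}|\mathcal S\Psi(w)|\,(|w|-1)\,dS(w)<\infty .
\]
Here $\mathcal S\Psi$ is the Schwarzian derivative.

{\bf(c)} There are sets $E$ bounded by $C^1$ curves, arbitrarily $C^1$-close to a circle, with the following property. Normal operators with spectrum in $E$ satisfy $\delta_n(A)=O(\gamma^n)$ uniformly, but some $A\in\K(E)$ has $\delta_n(A)/\gamma^n\to\infty$. For this operator $\|F_n(A)\|\to\infty$, and $E$ is not a $K$-spectral set for any $K$.
\end{corollary}

\begin{proof}
Let $z=\Psi(Re^{i\theta})$ with $1<R<2$, let $\sigma=\Psi(e^{i\theta})$, and put $t=|z-\sigma|\approx\dist(z,E)$. Write $\eta_k=\eta(\sigma,2^kt)$ and $\epsilon=\sum_{k\ge0}2^{-k}\eta_k$. We claim that
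\[
\tau(z)/\kappa(z)-1\lesssim\epsilon ,
\]
and for this we may assume that $\epsilon$ is small. Let $\ell$ be an optimal line at scale $t$. For $\lambda\in\partial E$, let $k\ge0$ be minimal with $|\lambda-\sigma|\le2^kt$. Comparing the optimal lines at consecutive scales gives $\dist(\lambda,\ell)\lesssim2^kt\sum_{j\le k}\eta_j$, while $|\lambda-z|\gtrsim2^kt$. So $\zeta\mapsto t/(z-\zeta)$ maps $\partial E$ into the $C\epsilon$-neighborhood of the image of $\ell\cup\{\infty\}$.

The set $tE_z$ is bounded, and it contains a disk of radius $\gtrsim1$ by (Q2). It must therefore contain a whole component of the complement of that neighborhood. This component is a disk of radius $\gtrsim1$, and $tE_z$ lies in the concentric disk whose radius is larger by $2C\epsilon$. This proves the claim.

Near $E$ we have $G\kappa^2dS\approx d\theta\,dR/(R-1)$. By (Q2), each dyadic range of $t$ corresponds to boundedly many dyadic ranges of $R-1$. Since $t\gtrsim n^{-2}$ in $\Omega_n$, the claim gives
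\begin{equation}\label{jones}
B_n(E)\lesssim1+\int_{\partial E}\int_{n^{-2}}^1\eta(\sigma,t)\,\frac{dt}t\,d\omega(\sigma).
\end{equation}
This proves the sufficiency in (b).

By \cite{J}, $\eta^2\,|d\sigma|\,dt/t$ is a Carleson measure on a chord-arc curve. By the John--Nirenberg inequality, $\int_0^1\eta^2dt/t$ belongs to every $L^q(|d\sigma|)$ with $q<\infty$. So its integral against $\omega$ is $\lesssim1$, by (Q3). The Cauchy--Schwarz inequality in \eqref{jones} now gives $B_n(E)\lesssim\sqrt{\log n}$, which is (a).

For the necessity in (b), map the unit disk onto $D_z$ by a M\"obius map with $0\mapsto z$, and compose with a Riemann map from $\Omega$ onto the unit disk with $z\mapsto0$. We obtain a self-map $c_1\zeta+c_2\zeta^2+c_3\zeta^3+\cdots$ of the disk. Here $|c_1|=\kappa/\tau\ge1/2$, and $|c_2|,|c_3|\le1-|c_1|^2$ by the Schwarz lemma. With $w=\Phi(z)$, the chain rule gives
\[
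|c_1|^2\,|\mathcal S\Psi(w)|\,(|w|^2-1)^2=6\,\Big|\frac{c_3}{c_1}-\frac{c_2^2}{c_1^2}\Big|\lesssim1-\frac{\kappa^2}{\tau^2}.
\]
So the second integral in (b) is $\lesssim B(E)$, and Theorem~\ref{main} applies.

For (c), we use Rudin's bounded holomorphic function in the unit disk with infinite variation on almost every radius \cite{R}. Its dilates and the uniform boundedness principle give a function $f$ in the disk algebra with $\int|f'|\,dS=\infty$. Put $h(w)=\epsilon\,w^{-2}f(1/w)$, and define $\Psi(w)=w+3+O(1/w)$ by $\Psi'=e^h$. For small $\epsilon>0$, this map is bi-Lipschitz on $|w|\ge1$ and $C^1$-close to $w+3$. It is the exterior map of a set $E\not\ni0$ with $C^1$ boundary.

We have $\mathcal S\Psi=h''-(h')^2/2$. On $1<|w|<2$, the integral $\int|h'|^2(|w|-1)\,dS$ is finite because $h$ is bounded. The integral $\int|h''|(|w|-1)\,dS$ is infinite, since otherwise integration along rays would give $\int|h'|\,dS<\infty$. Hence $B(E)=\infty$, and Theorem~\ref{main} provides $A$.

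On the other hand, Cauchy's formula on $|\Phi|=1+1/n$ gives $|F_{n+1}'|=O(n)$ on $E$, together with
\[
F_n(0)=\Phi(0)^n+O(1),\qquad F'_{n+1}(0)=(n+1)\Phi(0)^n\Phi'(0)+O(1).
\]
The polynomial $F_{n+1}'/F_{n+1}'(0)$ is therefore $O(\gamma^n)$ on $E$. This proves the assertion on normal operators and shows that $E$ is not $K$-spectral for $A$. Finally, $\|F_n(A)\|\ge|F_n(0)|\,\delta_n(A)\to\infty$.
\end{proof}

As an illustration, let $\partial E$ be piecewise $C^{1,a}$ without cusps, where $0<a\le1$. Then $\eta(\sigma,t)=O(t^a)$ unless $\sigma$ is within $O(t)$ of a corner, and such points have harmonic measure $O(t^{1/2})$. So finitely many corners, re-entrant or not, change only the constant in front of $\gamma^n$. By part (c), small oscillations at all scales can change the order of convergence itself.

\end{document}
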